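# Every Server Has a Stepsize: The Exact Limits of Momentum and Tuning Under Soft Byzantine Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study federated learning in which the server observes only the output of a soft $\gamma$-Byzantine resilient aggregation rule. For server-side Nesterov's momentum, Xu et al. bound the mean squared gradient norm by an initialization term plus an error floor, which the stepsize trades against each other. We prove that this trade-off binds every algorithm, and we find its exact constants. For each randomized server with $K$ rounds, there is a single number $\eta$ such that its worst-case error is at least

$$(1-o(1))\Big[\frac{\Delta}{\rho\eta K}+\frac{Lc_2\eta}{2\rho}\Big]$$

simultaneously for all smoothness constants $L$, initial gaps $\Delta$, and alignments $\rho=1-\sin\gamma$ in a given compact range. Here $c_2$ is the additive constant in the second-moment bound on the aggregate. Momentum-free stochastic gradient descent with stepsize $\eta$ attains this value. Hence, no adaptive rule or grid search can learn the right stepsize from the aggregates. If $\Delta/L$ is known up to a factor $r$, the best possible ratio to the tuned error tends to $(r^{1/4}+r^{-1/4})/2$, whereas unbiased gradients permit a logarithmic ratio. The lower bound loses at most a factor of two on convex losses. We also determine the exact leading-order errors of Nesterov's and heavy-ball momentum.

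**Index Terms**—Federated learning, Byzantine resilience, lower bounds, price of adaptivity, Nesterov's momentum.

## I. Introduction

In federated learning (FL), a server trains a model from gradients computed by many workers. Some workers may be Byzantine and upload arbitrary vectors. A common defense passes the uploads through a resilient aggregation rule, such as Krum [2], and hands the result to an optimizer. Each aggregate costs one communication round, so the optimizer should use as few as possible.

Xu et al. [1] analyze this design under *soft $\gamma$-Byzantine resilience*, which asks only that the aggregate be positively aligned with the true gradient and have a controlled second moment. Their algorithm, Byrd-NAFL, applies Nesterov's momentum to the aggregate. One term of its guarantee decreases with the stepsize, and the other increases. They regard the momentum factor as a further degree of freedom in balancing the two terms, and they select both hyperparameters by a grid search on test accuracy.

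We ask whether any server can escape this trade-off. With unbiased gradients, a server can try several stepsizes and keep the model whose estimated gradient is smallest. We show that under soft resilience no procedure does better, to leading order, than committing to one stepsize before the first round.

### A. Related Works

*a) Byzantine resilience:* The alignment condition was brought to this field by Blanchard et al. [2]. It is a form of the pseudogradient condition [3] and a special case of the framework in [4]. Other lower bounds for corrupted gradients concern non-vanishing error floors [5], [6], additive bias [7], or the loss of acceleration under relative errors [8]. Accelerated methods for small relative errors appear in [9]. These results do not address whether a server can learn its stepsize.

*b) Communication efficiency:* With unbiased gradients, tuned stochastic gradient descent (SGD) reaches a mean squared gradient norm of order $K^{-1/2}$ [10]. Arjevani et al. [11] prove that this order is optimal for all randomized algorithms. After their oracle is multiplied by $\rho$, their bound applies to soft resilience with $c_1\ge\rho^2$, up to an absolute constant. Drori and Shamir [12] come within a factor $2\sqrt2$ of the upper bound for SGD-type methods. Both results treat one parameter setting at a time. They do not constrain how one algorithm performs across several settings.

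*c) Hyperparameter tuning:* For smooth non-convex losses and unbiased bounded noise, Attia and Koren [13] and Khaled and Jin [14] match tuned SGD up to logarithmic factors. Both papers also give impossibility results in which the noise level is among the unknowns. Carmon and Hinder [15] introduce the *price of adaptivity* in stochastic convex optimization. They prove a logarithmic lower bound when the distance to the optimum is unknown, and a polynomial one when the gradient's second moment is unknown as well. In our setting the price is polynomial even though the aggregates obey a known bound in every round.

### B. Our Contributions

- **A complete class theorem.** Every server is asymptotically dominated by SGD with one fixed stepsize, on all parameter settings at once and with the exact constant (Theorem 1). The attack can be carried out by one Byzantine worker against Krum.
- **The exact price of adaptivity.** An unknown resilience angle costs nothing to leading order, whereas an unknown ratio $\Delta/L$ has a polynomial cost, which we compute (Corollaries 1 and 2).
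- **The exact cost of momentum.** The momentum-induced factors in the upper bounds of [1] are attained by a three-dimensional example (Theorem 2).

Our construction uses a randomly rotated chain [16], [17], smoothing by infimal convolution [18], and the classical comparison of two indistinguishable instances, as in [15]. The main new idea is to make two losses from different parameter settings share the same aggregates, although no model is good for both.

**Organization.** Section II defines the model. Section III presents the attack and the results, Section IV evaluates the constants, and Section V concludes. The proofs are in the appendices.

## II. Problem Description and Preliminaries

### A. Byzantine-Resilient Aggregation

Of the $N$ workers, $H$ are honest, and $f$ denotes their average loss. In round $k=0,\dots,K-1$, the server broadcasts a model $x_k$ and receives the aggregate $\nabla_k$. Let $\mathbb E_k$ denote expectation given the history up to this broadcast. We use the two assumptions of [1].

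**Assumption 1 (Soft $\gamma$-Byzantine resilience).** With $\rho=1-\sin\gamma\in(0,1)$, every round satisfies

$$\langle\mathbb E_k\nabla_k,\nabla f(x_k)\rangle\ge\rho\|\nabla f(x_k)\|^2,\qquad \mathbb E_k\|\nabla_k\|^2\le c_1\|\nabla f(x_k)\|^2+c_2. \tag{1}$$

**Assumption 2 (Smoothness and initial gap).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

We fix $c_1\ge0$ and $c_2>0$ throughout and write $\theta=(L,\Delta,\rho)$.

### B. Servers and Their Risk

A *server* $\mathcal A$ specifies, for each dimension, measurable rules that choose each $x_k$ and an output $\hat x$ from a random seed and the earlier aggregates. Its memory and computation are unlimited, and $\hat x$ need not have been broadcast. The server may know $K,c_1,c_2$ and a set $\Theta$ containing $\theta$. Its *risk* is

$$R_K(\mathcal A;\theta)=\sup\mathbb E\|\nabla f(\hat x)\|^2. \tag{2}$$

The supremum is over dimensions, losses, and attacks for which Assumptions 1 and 2 hold along the run. The loss is chosen before the seed is drawn. We write $R_K^{\rm cvx}$ when the loss must also be convex. Both risks are nondecreasing in $L$ and $\Delta$ and nonincreasing in $\rho$.

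### C. Revisiting Server-Side Momentum

Let $x_0=m_0=0$ and $m_{k+1}=\beta m_k+\nabla_k$, where $\beta\in[0,1)$. Byrd-NAFL and server-side heavy-ball momentum (SHB) respectively use

$$x_{k+1}=x_k-(1-\beta)\eta(\beta m_{k+1}+\nabla_k),\qquad x_{k+1}=x_k-(1-\beta)\eta\,m_{k+1}.$$

Our $\eta$ is thus the *effective* stepsize of [1], and $\beta=0$ gives SGD. We let these methods output a uniformly random element of $\{x_0,\dots,x_{K-1}\}$, so that (2) is the criterion of [1]. Define

$$\phi=\frac{2\beta^2-\beta+1}{1-\beta}\ \text{ for Byrd-NAFL},\qquad \phi=\frac{1+\beta}{1-\beta}\ \text{ for SHB}.$$

Appendices A and B of [1] show that, whenever $\kappa:=\eta Lc_1\phi/(2\rho)<1$,

$$R_K\le\frac1{1-\kappa}\Big[\frac{\Delta}{\rho\eta K}+\frac{\phi Lc_2\eta}{2\rho}\Big]. \tag{3}$$

Let $B_K(\eta;\theta)$ be the bracket in (3) with $\phi=1$. For $t>0$, put $\eta_t=t/\sqrt{c_2K}$. Then

$$B_K(\eta_t;\theta)=\frac1\rho\sqrt{\frac{c_2}{K}}\Big(\frac\Delta t+\frac{Lt}2\Big). \tag{4}$$

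This expression is minimized at $t(\theta)=\sqrt{2\Delta/L}$, where it equals $B_K^*(\theta)=\rho^{-1}\sqrt{2L\Delta c_2/K}$.

## III. The Two-Loss Attack and Its Analysis

We first construct two losses that produce the same aggregates, and then state the consequences. Asymptotic notation refers to $K\to\infty$ with the other parameters fixed.

### A. The Two-Loss Attack

The attack needs a source of alignment that lasts for $K$ rounds against every server. We call it the decoy.

**Lemma 1 (Decoy).** Fix $t>0$. For every large $K$, there are a dimension $d$ polynomial in $K$, a random function $F:\mathbb R^d\to[0,\infty)$, and jointly random maps $v_0,\dots,v_{K-1}$ from $\mathbb R^d$ to its unit ball with the following properties.

1. Every realization of $F$ is convex and $1$-smooth, with $F(0)\le t^2/2$ and $\sup\|\nabla F\|^2=O(K^{-4/7})$.
2. Suppose that each $y_k$ is chosen from an independent seed and the replies $v_0(y_0),\dots,v_{k-1}(y_{k-1})$. With probability at least $1-1/K$,
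$$\langle v_k(y_k),\nabla F(y_k)\rangle\ge(1-o(1))\,t/\sqrt K\quad\text{for all }k<K.$$

The $O(\cdot)$ and $o(1)$ terms depend only on $K$ and $t$.

Now fix $\theta_i=(L_i,\Delta_i,\rho_i)$ for $i=1,2$, and $t$ with $t(\theta_1)<t<t(\theta_2)$. The stepsize $\eta_t$ is too large for $\theta_1$ and too small for $\theta_2$. Accordingly, the constants

$$\tau_0=\frac{t^2}2-\frac{\Delta_1}{L_1},\qquad \nu=\frac{\Delta_2-L_2t^2/2}{\tau_0} \tag{5}$$

are positive. Fix $q\in(0,1)$, and choose $\delta>0$ with $q(\Delta_1+L_1\delta)<\Delta_1$ and $q(\Delta_2+\nu\delta)<\Delta_2$.

Let $\omega$ be a smooth nondecreasing function equal to $0$ on $(-\infty,\tau_0]$ and to $1$ on $[\tau_0+\delta,\infty)$. Define

$$\Lambda(\tau)=\int_0^\tau(1-\omega(u)^2)\,du,\qquad \Gamma(\tau)=\int_{-\infty}^\tau\omega(u+\delta)\,du,$$

$$A_1=L_1\omega^2,\qquad A_2=L_2+\nu(1-\omega^2).$$

Let $T$ be a smooth $1$-periodic function with $|T'|\le1$ and $\int_0^1T'^2\ge q$, such as a rounded triangle wave. None of these functions depends on $K$.

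Write a model as $x=(y,s,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, and set

$$a=qt\sqrt{c_2/K},\qquad b=K^{-1/8},\qquad \tau=as/b.$$

With an independent phase $\varphi$ uniform on $[0,1]$, the two losses are

$$\begin{aligned}
f_1(x)&=qL_1\,\Gamma\big(F(y)+\Lambda(\tau)\big)+\psi_1(x),\\
f_2(x)&=q\big(L_2F(y)-\nu\Lambda(\tau)\big)+\psi_2(x),\\
\psi_i(x)&=\sqrt{qaA_i(\tau)/\rho_i}\;T(z+\varphi).
\end{aligned} \tag{6}$$

> **Attack 1** (round $k$, true loss $f_i$)
>
> 1. For $x_k=(y,s,z)$, compute $S=\sqrt{c_2-b^2}\,\langle v_k(y),\nabla F(y)\rangle$.
> 2. If $S\ge a/\sqrt q$, return $\nabla_k=\big(\sqrt{c_2-b^2}\,v_k(y),\,-b,\,0\big)$.
> 3. Otherwise, return $\nabla_k=\rho_i\nabla f_i(x_k)$.

By Lemma 1, with high probability Step 3 is never used. The reply in Step 2 reveals neither $i$ nor $\varphi$.

The server must nevertheless choose the coordinate $\tau$ of its output. A value below $\tau_0$ is bad for $f_2$, and a value above $\tau_0+\delta$ is bad for $f_1$. No compromise helps, since

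$$\frac{\nu}{L_1}A_1(\tau)+A_2(\tau)=L_2+\nu\quad\text{for every }\tau. \tag{7}$$

### B. Theoretical Results

The attack shows that no server improves on SGD at two settings whose optimal stepsizes lie on opposite sides of the one that SGD uses.

**Proposition 1.** If $t(\theta_1)<t<t(\theta_2)$, then

$$\liminf_{K\to\infty}\ \inf_{\mathcal A}\ \max_{i=1,2}\frac{R_K(\mathcal A;\theta_i)}{B_K(\eta_t;\theta_i)}\ge1.$$

With $R_K^{\rm cvx}$ in place of $R_K$, the left-hand side is at least $1/2$.

For a nonempty compact set $\Theta\subset(0,\infty)^2\times(0,1)$, let $t_-$ and $t_+$ be the minimum and maximum of $t(\theta)$ over $\Theta$.

**Theorem 1 (Every server has a stepsize).** Fix such a set $\Theta$ and $\xi\in(0,1/2)$. There is $K_0$ such that, for every $K\ge K_0$ and every server $\mathcal A$, some $\eta=\eta_t$ with $t\in[t_-,t_+]$ satisfies

$$R_K(\mathcal A;\theta)\ge(1-\xi)\Big[\frac{\Delta}{\rho\eta K}+\frac{Lc_2\eta}{2\rho}\Big]\quad\text{for all }\theta\in\Theta. \tag{8}$$

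The same statement holds for $R_K^{\rm cvx}$ with $1/2-\xi$ in place of $1-\xi$.

The stepsize in (8) depends on the server but not on $\theta$. By (3), SGD with this stepsize is as good as $\mathcal A$ on all of $\Theta$, up to a factor $1+o(1)$. The theorem covers momentum schedules, Adam-type scaling, restarts, and any selection among trial runs. In the special case $\Theta=\{\theta\}$, it identifies the minimax risk as $(1+o(1))B_K^*(\theta)$.

**Corollary 1 (No parameter-free server).** For any sequence of servers $\mathcal A_K$, there is $t\in(0,\infty)$ such that

$$\limsup_{K\to\infty}\sqrt K\,R_K(\mathcal A_K;\theta)\ge\frac{\sqrt{c_2}}\rho\Big(\frac\Delta t+\frac{Lt}2\Big)\quad\text{for every }\theta. \tag{9}$$

The coefficient of $K^{-1/2}$ in any untuned guarantee must therefore grow at least linearly in each of $L$ and $\Delta$. In particular, it cannot be $\sqrt{L\Delta}$ times logarithmic factors.

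**Corollary 2 (Exact price of adaptivity).** Let $r$ be the ratio of the largest to the smallest value of $\Delta/L$ on $\Theta$. Then

$$\lim_{K\to\infty}\ \inf_{\mathcal A}\ \sup_{\theta\in\Theta}\frac{R_K(\mathcal A;\theta)}{B_K^*(\theta)}=\frac{r^{1/4}+r^{-1/4}}2. \tag{10}$$

The range of $\gamma$ does not enter (10). We next locate the two momentum methods relative to the frontier (8).

**Theorem 2 (Exact cost of momentum).** Fix $\theta$, $\beta\in[0,1)$, and $t>0$. With $\eta=\eta_t$, Byrd-NAFL and SHB satisfy

$$R_K=(1+o(1))\Big[\frac{\Delta}{\rho\eta K}+\frac{\phi Lc_2\eta}{2\rho}\Big]. \tag{11}$$

The lower bound is attained by a convex loss on $\mathbb R^3$, at every point in the convex hull of $x_0,\dots,x_K$.

Theorems 1 and 2 of [1] state twice the bracket in (11), so a factor of two is their only leading-order slack. Their ranking of Nesterov's momentum above heavy-ball momentum holds for the true risks. However, for every $\beta>0$ and every $\theta$, SGD with the same effective stepsize is asymptotically strictly better than both.

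**Remark 1 (Realization with Krum).** Let $N-H\ge1$ and $N>2(N-H)+2$. Append $H$ coordinates, with unit vectors $e_1,\dots,e_H$, on which the loss is constant. Honest worker $n$ sends the unbiased gradient $\nabla f(x_k)\pm2\sqrt{c_2}\,e_n$ with a uniform sign. Each Byzantine worker sends the reply of Attack 1.

This reply has norm at most $\sqrt{c_2}$, and $\sup\|\nabla f\|=o(1)$. Its squared distance to each honest vector is therefore a common value below $8c_2$. Two honest vectors are at squared distance $8c_2$. Krum sums the squared distances to the $H-2$ nearest neighbors, and $H-2>N-H$. Every honest score thus exceeds the Byzantine score, so Krum outputs the reply. This weakness of distance-based selection goes back to [19].

**Remark 2 (What restores tuning).** Suppose that, in addition, $\|\mathbb E_k\nabla_k\|\le u\|\nabla f(x_k)\|$, as in [20]. The validation procedure of [10], [13] then applies. Run SGD for $\lfloor K/(2J)\rfloor$ rounds with each of $J=O(1+\log r)$ geometrically spaced stepsizes. Query each output $\hat x_j$ equally often with the remaining rounds, and return the one with the shortest average reply.

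Each average is the sum of a vector with norm between $\rho\|\nabla f(\hat x_j)\|$ and $u\|\nabla f(\hat x_j)\|$ and a martingale error $\varepsilon_j$ with $\mathbb E\|\varepsilon_j\|^2=O(1/K)$. Hence,

$$\rho\|\nabla f(\hat x)\|\le u\min_j\|\nabla f(\hat x_j)\|+2\max_j\|\varepsilon_j\|.$$

The limiting ratio in (10) is then $O((u/\rho)^2\sqrt{1+\log r})$. The polynomial price thus comes from the absence of this first-moment bound in Assumption 1.

## IV. Numerical Results

We evaluate the limits in (10) and (11); no simulation is involved. Each entry is the factor by which the number of rounds must grow to match tuned SGD in the worst case. In Table II, the constant $t$ is optimized for each method, so the factor equals $\phi$.

**Table I. Cost of uncertainty in $\Delta/L$ for the best server**

| Range $r$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Factor in rounds | 3.0 | 25.5 | 250.5 | 2500.5 |

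**Table II. Cost of momentum**

| $\beta$ | 0.85 | 0.90 | 0.95 |
|---|---|---|---|
| Byrd-NAFL | 10.6 | 17.2 | 37.1 |
| SHB | 12.3 | 19.0 | 39.0 |

These are worst-case values. They do not conflict with the gains reported in [1] on particular datasets and attacks.

## V. Concluding Remarks

We have determined the leading-order guarantees that a server can attain under soft Byzantine resilience. Their frontier has one degree of freedom, the stepsize of plain SGD, and fixed positive momentum lies strictly behind it. Tuning requires either a stronger assumption or information beyond the aggregates, such as the test accuracy used in [1]. Our constants are asymptotic, and Theorem 1 uses a dimension polynomial in $K$. We have not determined the frontier in fixed dimension or the sharp constant for convex losses.

## Appendix A: Proof of Lemma 1

**Construction.** Set

$$M=K^{2/7},\quad m=\lceil K^{3/7}\rceil,\quad \lambda=\frac1{2M},\quad \ell_0=\lceil4mM\rceil,$$

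$$n=\ell_0+K+m,\qquad G^2=2+m+n\lambda^2.$$

Then $n=(1+o(1))K$ and $G^2=O(K^{3/7})$. Take $K$ large enough that $m>4M$ and $G\ge3$. Put $D=2(M\sqrt n+G)$ and $d=n+\lceil K^4nD^2\rceil$. Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\mathbb R^d$.

Let $h(y)=\|y\|^2/2$ for $\|y\|\le G$, and $h(y)=G\|y\|-G^2/2$ otherwise. Define

$$W=\{w\in\mathbb R^n:\ w_1\le M,\ w_n\ge0,\ 0\le w_j-w_{j+1}\le1/m\ \text{ for }j<n\},$$

$$\Phi(y)=\min_{w\in W}\Big\{h(y-Uw)+\lambda\sum_{j=1}^n(M-w_j)\Big\}. \tag{12}$$

The function $\Phi$ is convex and nonnegative. Taking $w=0$ gives $\Phi(0)\le n/2$.

Let $w$ be a minimizer at $y$, and put $\mu=\min\{1,G/\|y-Uw\|\}$. Keeping $w$ fixed in (12) gives a quadratic upper bound with curvature $1$ that touches $\Phi$ at $y$. A convex function with such a bound at every point is $1$-smooth, and

$$\nabla\Phi(y)=\mu(y-Uw),\qquad\|\nabla\Phi(y)\|\le G.$$

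The function $F(y)=(t^2/n)\Phi(\sqrt n\,y/t)$ therefore satisfies part 1. For part 2, it suffices by rescaling to give replies whose inner product with $\nabla\Phi$ is at least $1-o(1)$.

**A deterministic estimate.** Let $\ell_0\le\ell\le n-m-1$, and suppose that $y\perp u_j$ for all $j>\ell$. Put

$$p=\mu\Big(y-\sum_{j\le\ell+1}w_ju_j\Big). \tag{13}$$

Orthogonality gives $\langle p,\nabla\Phi(y)\rangle=\|p\|^2$. We claim that

$$\|p\|^2\ge1-2\lambda^2-2\sqrt{M/m}. \tag{14}$$

We may assume $\|p\|\le1$. Let $g_j=-\langle u_j,\nabla\Phi(y)\rangle$ and $\sigma_j=w_j-w_{j+1}$. Then

$$\sum_{j\le\ell+1}g_j^2\le1,\qquad \sum_{j<n}\sigma_j\le M,\qquad \|\sigma\|\le\sqrt{M/m}\le\tfrac12.$$

For $j>\ell$, the numbers $g_j=\mu w_j$ are nonincreasing and lie in $[0,1]$. Optimality in (12) means

$$\sum_j(g_j-\lambda)(w_j'-w_j)\ge0\quad\text{for all }w'\in W. \tag{15}$$

We apply (15) four times.

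*Step 1: if $\ell<j<n$ and $g_{j+1}>\lambda$, then $\sigma_j=1/m$.* Otherwise, slightly lower every coordinate $w_i$ with $i>j$ and $w_i=w_{j+1}$. The result stays in $W$ and violates (15).

*Step 2: $\mu=1$.* The choice $w'=(w_2,\dots,w_n,w_n)$ gives $\sum_{j<n}g_j\sigma_j\le\lambda M=1/2$. By the Cauchy–Schwarz inequality, the terms with $j\le\ell$ sum to at least $-1/2$. Thus $\sum_{\ell<j<n}g_j\sigma_j\le1$. For $\ell<j<n$, Step 1 shows that either $g_{j+1}\le\lambda$ or $g_{j+1}^2\le g_j=mg_j\sigma_j$. Consequently,

$$\|\nabla\Phi(y)\|^2=\|p\|^2+\sum_{j>\ell+1}g_j^2\le1+m+n\lambda^2<G^2.$$

Hence $\mu=1$, and $g_j=w_j$ for $j>\ell$.

*Step 3: $w_n\le\lambda$ and $w_1=M$.* If $w_{\ell+m+1}>\lambda$, Step 1 would give $w_{\ell+1}>1$. Thus $w_j\le\lambda$ for all $j>\ell+m$. Since $\ell\ge4mM>16M^2$, we obtain

$$\sum_j(g_j-\lambda)\le\sqrt\ell-\lambda\ell+m<0.$$

If $w_1<M$, raising all coordinates by the same small amount would violate (15).

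*Step 4: conclusion.* The choice $w'=(w_1,w_1,w_2,\dots,w_{n-1})$ gives

$$\tfrac12-\lambda^2\le\lambda(w_1-w_n)\le\sum_{j<n}g_{j+1}\sigma_j\le\|\sigma\|+\sum_{\ell<j<n}w_{j+1}(w_j-w_{j+1}).$$

Each term of the last sum is at most $(w_j^2-w_{j+1}^2)/2$. The sum is therefore at most $w_{\ell+1}^2/2\le\|p\|^2/2$, which proves (14).

**The replies.** In round $k$, put $\ell=\ell_0+k$ and let $y$ be the query.

If $\|y\|>D$, reply with $y/\|y\|$. Here $\|Uw\|\le\|y\|/2$ and $\|y-Uw\|\ge G$, so the inner product with $\nabla\Phi(y)$ is at least $G/3\ge1$.

If $\|y\|\le D$, let $Q$ be the projection onto the span of $u_{\ell+1},\dots,u_n$. Form $y'$ by removing $Qy$ from $y$ and lengthening the component orthogonal to all columns of $U$ until $\|y'\|=\|y\|$. If that component is zero, use any direction orthogonal to those columns. Then $\|y-y'\|\le2\|Qy\|$, and for every $w$,

$$\|y'-Uw\|^2=\|y\|^2-2\sum_{j\le\ell}w_j\langle u_j,y\rangle+\|w\|^2.$$

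The minimum-norm minimizer $w$ of (12) at $y'$, and its factor $\mu$, therefore depend only on $y,u_1,\dots,u_\ell$. Use this $w$ and $\mu$ with the original $y$ in (13), and reply with $p/\|p\|$, or with $0$ if $p=0$. The reply depends only on $y,u_1,\dots,u_{\ell+1}$.

Suppose that $\|Qy\|\le1/K$, and let $p'$ be the vector (13) at $y'$. Then $\|p-p'\|\le2/K$, and (14) gives $\|p'\|\ge1-o(1)\ge1/2$. The normalized vectors differ by at most $8/K$. By smoothness,

$$\Big\langle\frac p{\|p\|},\nabla\Phi(y)\Big\rangle\ge\|p'\|-\frac{8G+2}K\ge1-o(1).$$

**Failure probability.** By induction, the query in round $k$ is a function of the seed and $u_1,\dots,u_\ell$. Given these, each later column is uniform on the unit sphere of a subspace of dimension $d-\ell$. Markov's inequality gives

$$\Pr\big(\|y\|\le D,\ \|Qy\|>1/K\big)\le\frac{K^2nD^2}{d-n}\le K^{-2}.$$

A union bound over the $K$ rounds completes the proof. ∎

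## Appendix B: Proof of Proposition 1

Write $R_i=R_K(\mathcal A;\theta_i)$ and $B_i=B_K(\eta_t;\theta_i)$. All estimates below are uniform in $x$, $\varphi$, the decoy, and the server.

**Assumption 2.** The functions $\sqrt{A_1}=\sqrt{L_1}\,\omega$ and $\sqrt{A_2}$ are smooth and bounded, with bounded derivatives. Also, $\partial\tau/\partial s=a/b=O(K^{-3/8})$. Hence $\psi_i$ and its first two derivatives are $O(K^{-1/4})$.

The function $P=F(y)+\Lambda(\tau)$ has a gradient of norm $o(1)$ that is $(1+o(1))$-Lipschitz. Since $0\le\Gamma'\le1$ and $\Gamma''$ is bounded, the same holds for $\Gamma\circ P$. It follows that each $f_i$ is $(qL_i+o(1))$-smooth, with $\sup\|\nabla f_i\|=o(1)$.

We have $0\le\Gamma(u)\le\max\{0,u-\tau_0+\delta\}$, $\Lambda(0)=0$, and $\Lambda\le\tau_0+\delta$. Together with $F\ge0$, $F(0)\le t^2/2$, and (5), these give

$$f_1(0)-\inf f_1\le q(\Delta_1+L_1\delta)+o(1),\qquad f_2(0)-\inf f_2\le q(\Delta_2+\nu\delta)+o(1).$$

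By the choice of $\delta$, Assumption 2 holds for large $K$.

**Assumption 1.** Both replies of Attack 1 have squared norm at most $c_2$ for large $K$. The reply in Step 3 satisfies the alignment condition with equality.

For Step 2, put $\chi_1=\Gamma'(P)$ and $\chi_2=1$. If $\tau\ge\tau_0$, then $P\ge\tau_0$ and $\chi_1=1$. If $\tau<\tau_0$, then $A_1$ and $\psi_1$ vanish in a neighborhood of the point. Differentiating (6) therefore gives

$$\langle\nabla_k,\nabla f_i\rangle=qL_i\chi_i(S-a)+qaA_i(\tau)-b\,\partial_s\psi_i,$$

together with

$$|b\,\partial_s\psi_i|\le\chi_i\,O(K^{-3/4}),\qquad \|\nabla_{y,s}f_i\|^2\le\chi_i\,O(K^{-4/7}),$$

$$\rho_i(\partial_zf_i)^2=qaA_i(\tau)\,T'(z+\varphi)^2. \tag{16}$$

In Step 2 we have $S-a\ge(\sqrt q-q)t\sqrt{c_2/K}$. Hence, for large $K$,

$$\langle\nabla_k,\nabla f_i\rangle-\rho_i\|\nabla f_i\|^2\ge\chi_i\big[qL_i(S-a)-O(K^{-4/7})\big]\ge0. \tag{17}$$

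Thus (1) holds at every possible query, for every realization of the decoy and the phase.

**Risk.** Consider the *ideal run*, in which the server always receives the reply of Step 2. This run depends on neither $i$ nor $\varphi$. Let $\hat\tau$ be the $\tau$-coordinate of its output, and let $\mathcal E$ be the event that $S\ge a/\sqrt q$ in all its rounds. Lemma 1 gives $\Pr(\mathcal E)\ge1-1/K$ for large $K$. On $\mathcal E$, the actual run on either loss coincides with the ideal run.

The supremum in (2) is at least the average over the decoy and the phase. Integrating (16) over $\varphi$ first yields

$$\rho_iR_i\ge q^2a\,\mathbb E[\mathbf 1_{\mathcal E}A_i(\hat\tau)].$$

By (7),

$$\frac\nu{L_1}\rho_1R_1+\rho_2R_2\ge q^3\Big(1-\frac1K\Big)(L_2+\nu)\,t\sqrt{\frac{c_2}K}.$$

On the other hand, (4) and (5) give

$$\frac\nu{L_1}\rho_1B_1+\rho_2B_2=\sqrt{\frac{c_2}K}\Big[\nu\Big(t-\frac{\tau_0}t\Big)+\frac{\nu\tau_0}t+L_2t\Big]=(L_2+\nu)\,t\sqrt{\frac{c_2}K}.$$

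Therefore $\max_iR_i/B_i\ge q^3(1-1/K)$. Letting $K\to\infty$ and then $q\to1$ proves the first claim.

**Convex losses.** Put $\nu_i=L_i/2-\Delta_i/t^2$, so that $\nu_1>0>\nu_2$. Shrink $\delta$ until $q\Delta_i+\delta<\Delta_i$ for both $i$. Let $\tilde T\ge0$ be smooth and convex, with $|\tilde T'|\le1$ everywhere and $|\tilde T'|=1$ outside an interval of length $1-q$. Replace (6) by

$$f_i=\Gamma(\tau_0+P_i),\qquad P_i=q\big[L_iF(y)+\nu_i(\tau-t^2)+\sqrt{B_i}\,\tilde T(z+\varphi)\big].$$

These losses are convex because $P_i$ is convex and $\Gamma$ is convex and nondecreasing. As before, they are $(qL_i+o(1))$-smooth and have gradients of norm $o(1)$. Their initial gaps are at most $q\Delta_i+\delta+o(1)$.

Since $a(L_i-\nu_i)=q\rho_iB_i$, the reply of Step 2 satisfies

$$\langle\nabla_k,\nabla P_i\rangle=qL_i(S-a)+q^2\rho_iB_i\ge\rho_i\|\nabla P_i\|^2,$$

by the same comparison as in (17). Multiplying $\nabla P_i$ by $\Gamma'\in[0,1]$ preserves this inequality. Thus both assumptions hold.

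For every $\hat\tau$, at least one index has $\nu_i(\hat\tau-t^2)\ge0$. For that index, $P_i\ge0$ at the output for every $\varphi$, so $\Gamma'=1$ there. The average of $(\partial_zf_i)^2$ over $\varphi$ is then at least $q^3B_i$. Using the same ideal run, we obtain

$$\sum_{i=1}^2\frac{R_K^{\rm cvx}(\mathcal A;\theta_i)}{B_i}\ge q^3\Big(1-\frac1K\Big),$$

which proves the second claim. ∎

## Appendix C: Proofs of Theorem 1 and Its Corollaries

**Theorem 1.** Let $C=1$, or let $C=1/2$ and read $R_K$ as $R_K^{\rm cvx}$. Suppose that the theorem fails for infinitely many $K$. For each such $K$, fix a server for which every $t\in[t_-,t_+]$ has a *witness*, meaning a point $\theta\in\Theta$ with

$$R_K(\mathcal A;\theta)<(C-\xi)B_K(\eta_t;\theta). \tag{18}$$

Let $I_1$ be the set of $t$ that have a witness with $t(\theta)\le t$. Let $I_2$ be the set of $t$ that have a witness with $t(\theta)\ge t$. These sets cover the interval, with $t_+\in I_1$ and $t_-\in I_2$. By connectedness, their closures meet. We can therefore choose a point of $I_1$ and a point of $I_2$ within $1/K$ of each other, with corresponding witnesses $\theta_{1,K}$ and $\theta_{2,K}$.

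Along a subsequence, both points converge to some $t$, and $\theta_{i,K}\to\theta_i=(L_i,\Delta_i,\rho_i)$ with $t(\theta_1)\le t\le t(\theta_2)$. Choose $q<1$ with $q>\max_i\rho_i$ and $(C-\xi)/q^3<C$. Put

$$\tilde\theta_1=(qL_1,\,q^2\Delta_1,\,\rho_1/q),\qquad \tilde\theta_2=(q^2L_2,\,q\Delta_2,\,\rho_2/q).$$

Then $t(\tilde\theta_1)<t<t(\tilde\theta_2)$ and $B_K(\eta_t;\tilde\theta_i)\ge q^3B_K(\eta_t;\theta_i)$. For large $K$ in the subsequence, monotonicity gives $R_K(\mathcal A;\tilde\theta_i)\le R_K(\mathcal A;\theta_{i,K})$. By (18), along this subsequence,

$$\limsup\ \max_i\frac{R_K(\mathcal A;\tilde\theta_i)}{B_K(\eta_t;\tilde\theta_i)}\le\frac{C-\xi}{q^3}<C.$$

This contradicts Proposition 1. ∎

**Corollary 1.** For each $\theta$, let $I_\theta$ be the set of $t>0$ satisfying (9) at $\theta$. It is closed in $(0,\infty)$, and compact if the left-hand side of (9) is finite. For finite $\Theta$, apply Theorem 1 with $\xi\to0$ and $K\to\infty$. Any limit point of the resulting values of $t$ lies in $\bigcap_{\theta\in\Theta}I_\theta$. The sets thus have the finite intersection property. If one of them is compact, they all have a common point. Otherwise every left-hand side is infinite and the claim is trivial. ∎

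**Corollary 2.** By (4),

$$\frac{B_K(\eta_t;\theta)}{B_K^*(\theta)}=\frac12\Big(\frac{t(\theta)}t+\frac t{t(\theta)}\Big).$$

The maximum over $\Theta$ is smallest at $t=\sqrt{t_-t_+}$. Since $t_+/t_-=\sqrt r$, its value there is the right-hand side of (10). Theorem 1 gives the lower bound. SGD with this $t$ gives the upper bound by (3), because $\kappa\to0$ uniformly on $\Theta$. ∎

## Appendix D: Proof of Theorem 2

The upper bound is (3). The example combines a constant slope, as in [12], with a planar rotation related to the cycles of [21].

Unrolling the updates gives

$$x_k=-\eta\sum_{j<k}(1-p_j)\nabla_{k-1-j}, \tag{19}$$

where $p_j=\beta^{j+2}$ for Byrd-NAFL and $p_j=\beta^{j+1}$ for SHB. In both cases, $\phi=1+2\sum_{j\ge0}p_j$. Put $r_k=\sum_{j\ge k}p_j$, and note that $\sum_kr_k<\infty$.

Fix $q\in(0,1)$, and choose $\alpha\in(0,\pi)$ so small that $1+2\sum_jp_j\cos((j+1)\alpha)\ge q\phi$. Define

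$$\epsilon^2=\frac{q^3}\rho\Big(\frac\Delta{\eta K}+\frac{\phi Lc_2\eta}2\Big),\qquad b_k=\frac1\epsilon\Big(\frac{q\Delta}{\eta K}+Lc_2\eta r_k\Big),\qquad D=\eta\sum_{k<K}b_k.$$

Then $\epsilon^2$ is of order $K^{-1/2}$, and $b_k=O(K^{-1/4})$ uniformly in $k$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let

$$\nabla_k=(\sqrt{qc_2}\,e^{\mathrm i\alpha k},\ b_k),\qquad f(\zeta,s)=\frac L2|\zeta-\zeta^*|^2+\psi(s),$$

where

$$\zeta^*=\frac{\eta\sqrt{qc_2}}{e^{\mathrm i\alpha}-1},\qquad \psi'(s)=\min\{\epsilon,\max\{0,\epsilon+L(s+D)\}\}.$$

The loss is convex and $L$-smooth. Its initial gap is

$$\frac L2|\zeta^*|^2+\epsilon D+\frac{\epsilon^2}{2L}=q\Delta+o(1)\le\Delta.$$

Also, $\|\nabla_k\|^2=qc_2+o(1)\le c_2$ for large $K$.

Write $x_k=(\zeta_k,s_k)$. For $k\le K$, (19) gives $s_k\in[-D,0]$, and hence $\psi'(s_k)=\epsilon$. It also gives

$$\zeta_k-\zeta^*=\eta\sqrt{qc_2}\,e^{\mathrm i\alpha k}\Big[\frac1{1-e^{\mathrm i\alpha}}+\sum_{j<k}p_je^{-\mathrm i\alpha(j+1)}\Big].$$

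The bracket is bounded, so $\|\nabla f(x_k)\|^2=\epsilon^2+O(1/K)$. Since $\operatorname{Re}(1-e^{\mathrm i\alpha})^{-1}=1/2$, its real part is at least $q\phi/2-r_k$. Therefore, for large $K$,

$$\langle\nabla_k,\nabla f(x_k)\rangle\ge Lqc_2\eta\Big(\frac{q\phi}2-r_k\Big)+\epsilon b_k\ge\frac{\rho\epsilon^2}q\ge\rho\|\nabla f(x_k)\|^2.$$

Assumption 1 thus holds along the run. On the convex hull of the iterates, $\partial_sf=\epsilon$, so $\|\nabla f\|^2\ge\epsilon^2$. Letting $K\to\infty$ and then $q\to1$ proves (11). ∎
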